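# Sequential covariate selection and sequential subspace selection for tasks arriving in random order

Claude

*Autonomous unpublished manuscript*

**Abstract** The ℓ₁/ℓ₂ norm and the trace norm are used to fit several prediction tasks jointly, so that they share covariates or a subspace. We ask how much of the joint objective is lost when $K$ tasks in dimension $p$ arrive in random order and each predictor must be fixed on arrival. The losses are arbitrary nonnegative convex functions. For covariate selection, the best achievable ratio to the joint optimum is $(1+o(1))\sqrt{\min\{K,\log p/\log\log p\}}$, and it is attained in one pass with $O(p)$ memory. For subspace selection, a ratio of 15 is achievable for every $p$ and $K$. The procedure averages trace-norm fits over random subsets of the earlier tasks. Its analysis rests on a dimension-free leave-one-task-out inequality, which can fail by a factor of order $\sqrt p$ without the averaging.

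**Keywords** Multitask learning · Group Lasso · Trace norm · Competitive analysis · Random order · Bagging

## 1 Introduction

Joint regularization lets related prediction problems inform one another. Penalizing the ℓ₁/ℓ₂ norm of the parameter matrix favors a common set of covariates, and penalizing its trace norm favors a common subspace (Argyriou et al. 2008; Obozinski et al. 2010). Both formulations require all tasks to be present at once. A handwriting recognizer, however, meets its writers one at a time and has to serve each before it meets the next.

In their concluding discussion, Obozinski et al. (2010) suggest using the joint penalty sequentially, by freezing the earlier predictors and minimizing over the new one. They do not analyze this rule, and it raises a more basic question. How close to the joint optimum can *any* sequential procedure come, and does it matter whether the tasks share covariates or a subspace? We answer this question for an arbitrary collection of tasks presented in random order, a model that includes i.i.d. tasks from an unknown distribution.

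Two literatures are relevant. Work on lifelong learning gives additive regret and transfer bounds for a shared representation, under boundedness or Lipschitz assumptions (Alquier et al. 2017; Denevi et al. 2018; Bullins et al. 2019). Such bounds do not control the ratio to the joint optimum. In competitive analysis, the closest result is that of Nagarajan and Shen (2017). For tasks given by covering constraints, in arbitrary order, it yields a ratio for the ℓ₁/ℓ₂ norm that is logarithmic in $p$, $K$ and the range of the coefficients. Random order gives a constant ratio for metric facility location (Meyerson 2001), but not for fractional set cover (Gupta et al. 2021). Nikolov et al. (2026) obtain a constant ratio for an online factorization problem in which the matrix is supplied and its factors are chosen. In our problem the matrix itself must be chosen.

Our contribution is twofold. For covariate selection we determine the optimal ratio, including its leading constant, and find that it grows with the dimension. For subspace selection we show that it is bounded by an absolute constant. This is our main result. It means that the larger family of representations is the easier one to compete with, even though the trace norm is a limit of ℓ₁/ℓ₂ penalties on growing sets of random projections (Obozinski et al. 2010, Proposition 2).

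Section 2 defines the sequential problem, and Sect. 3 describes how a new task is fitted from a given representation. Sections 4 and 5 treat covariates and subspaces, and Sect. 6 discusses open questions. The longer proofs are in the appendices.

## 2 Sequential regularization

A *task* is a convex function $J^k:\mathbb R^p\to[0,\infty)$, such as the logistic loss summed over a data set. The matrix $W\in\mathbb R^{p\times K}$ has a column $w^k$ for each task and a row $w_j$ for each covariate. The joint objective is

$$F(W)=J(W)+\lambda\|W\|,\qquad J(W)=\sum_{k=1}^KJ^k(w^k),$$

where $\|W\|$ is $\sum_j\|w_j\|_2$ in the *covariate case* and $\|W\|_{\rm tr}=\operatorname{tr}(WW^\top)^{1/2}$ in the *subspace case*. Dividing the losses by $\lambda$, we take $\lambda=1$. We write $\mathrm{OPT}=\min F$, and $J_A$, $W_A$, $\mathrm{OPT}(A)$ for the restrictions to a set $A$ of tasks.

The tasks are fixed in advance and revealed in uniformly random order. A *sequential procedure*, possibly randomized, must output the predictor for each task before seeing the next. It has *ratio* $\rho$ if $\mathbb E F(W)\le\rho\,\mathrm{OPT}$ for every collection of $K$ tasks. We denote the infimum of the achievable ratios by $\rho_{\rm cov}(p,K)$ or $\rho_{\rm sub}(p,K)$.

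The rule that minimizes $F$ over the new column has ratio at least $\sqrt K$ for either norm. Indeed, let every task have the hinge loss $\max(0,1-a\,e_1^\top w)$, with $0<a<1$. The rule always returns zero and pays $K$, whereas $\mathrm{OPT}\le\sqrt K/a$.

A constant ratio requires some assumption on the order, because triangular truncation is unbounded in trace norm (Kwapień and Pełczyński 1970). To see this, take $p=K$ and a random sign vector $\sigma$, and let $J^k(w)$ be the Euclidean distance between the first $k$ coordinates of $w$ and of $\sigma$. Then $\mathrm{OPT}\le K$. If the tasks arrive in the order $1,\dots,K$, the matrix $\mathbb E[\operatorname{diag}(\sigma)W]$ is triangular. By Jensen's inequality and the triangle inequality, $\mathbb EF(W)$ is then at least the trace norm of the triangular matrix of ones, which is not $O(K)$.

## 3 Fitting a new task from a representation

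A *representation* is a positive semidefinite $p\times p$ matrix $D$, required to be diagonal in the covariate case. Let $|\cdot|$ be the norm of a single column, that is, ℓ₁ in the covariate case and ℓ₂ in the subspace case, and let $|\cdot|_*$ be its dual. To *fit task $k$ with $D$* is to solve

$$L^k(D)=\min_{b,r\in\mathbb R^p}\ J^k(D^{1/2}b+r)+\tfrac12\|b\|_2^2+|r| \tag{1}$$

and output $w^k=D^{1/2}b+r$. This combines the variational form of Argyriou et al. (2008) with a task-specific component, as in Ando and Zhang (2005).

**Lemma 1** *The following hold in both cases.*

*(a) If the tasks are partitioned into blocks $B_l$, and those in $B_l$ are fitted with $D_l$, then*
$$F(W)\le\sum_l\Big(\tfrac12\operatorname{tr}D_l+\sum_{k\in B_l}L^k(D_l)\Big).$$

*(b) Let $c^k(z)=\inf_v\{J^k(v)+z^\top v\}$. Then*
$$L^k(D)=\max_{|z|_*\le1}\ c^k(z)-\tfrac12z^\top Dz .$$
*In particular $L^k$ is convex. Some maximizer, which we call the dual vector, satisfies $z^\top Dz\le2L^k(D)$.*

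*(c) If a random set $A$ contains each task with probability $q$, then $\mathbb E\|V_A\|\le\sqrt q\,\|V\|$ for every $V$. Consequently $\mathbb E\,\mathrm{OPT}(A)\le\sqrt q\,\mathrm{OPT}$.*

*Proof* For either norm, $\|D^{1/2}B\|\le\|D^{1/2}\|_F\|B\|_F\le\frac12\operatorname{tr}D+\frac12\|B\|_F^2$. The triangle inequality then gives (a).

For (b), let $|z|_*\le1$. The objective in (1) is at least
$$c^k(z)+\big(\tfrac12\|b\|_2^2-z^\top D^{1/2}b\big)+\big(|r|-z^\top r\big)\ \ge\ c^k(z)-\tfrac12z^\top Dz .$$
At a minimizer, the subgradient conditions provide $z$ with $-z\in\partial J^k(w^k)$, $b=D^{1/2}z$ and $z\in\partial|r|$. Both inequalities are then equalities, and $z^\top Dz=\|b\|_2^2\le2L^k(D)$.

Finally, $\|V_A\|$ is a concave function of $M=V_AV_A^\top$, namely $\sum_j\sqrt{M_{jj}}$ or $\operatorname{tr}M^{1/2}$. Since $\mathbb EM=qVV^\top$, Jensen's inequality gives (c). □

Taking $A$ to be a random singleton in (c) shows that $\sum_k|v^k|\le\sqrt K\|V\|$. Hence fitting all tasks independently, with $D=0$, has ratio $\sqrt K$.

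## 4 Covariate selection

Algorithm 1 maintains a weight for each covariate and increases the weights of the covariates that a task would have liked to use. Each task is fitted with the average of the weights over the preceding block. The update is a variant of the fixed-share rule of Herbster and Warmuth (1998), and the averaging is an online-to-batch conversion (Cesa-Bianchi et al. 2004). Tasks are numbered here in order of arrival.

> **Algorithm 1** Sequential covariate selection
>
> Given an integer $N\ge2$ and $\eta>0$, set $\alpha=N^{-2}$ and $d^1=0\in\mathbb R^p$. Divide time into consecutive blocks of lengths $n_1=N$ and $n_{l+1}=\lceil(1+1/N)n_l\rceil$.
>
> For $k=1,2,\dots$
>
> 1. Fit task $k$ with the average of $\operatorname{diag}(d^i)$ over the preceding block, or with $0$ in the first block.
> 2. Compute $L_k=L^k(\operatorname{diag}d^k)$ and its dual vector $z^k$.
> 3. Set $d^{k+1}_j=d^k_j\,e^{\eta(z^k_j)^2}/Z_k+\alpha L_k/p$, where $Z_k=\sum_jd_j^ke^{\eta(z_j^k)^2}\big/\sum_jd_j^k$, and $Z_k=1$ if $d^k=0$.

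**Proposition 1** *As $p\to\infty$, uniformly in $K\ge1$,*
$$\rho_{\rm cov}(p,K)=(1+o(1))\sqrt{\min\Big\{K,\ \frac{\log p}{\log\log p}\Big\}} .$$
*The upper bound is attained by independent fits when the minimum is $K$, and by Algorithm 1 otherwise. The lower bound holds for logistic tasks with at most one example each.*

The proof is in Appendix A. Like the rule of Obozinski et al. (2010), Algorithm 1 stores $O(p)$ numbers and no past data. The proposition also shows that, up to about $\log p/\log\log p$ tasks, no sequential procedure improves asymptotically on independent Lassos in the worst case.

## 5 Subspace selection

Fix $\epsilon\in(0,1]$. For a set $A$ of tasks, consider the joint problem

$$P(A)=\min_V\ J_A(V)+\epsilon^{-1}\|V\|_{\rm tr}.$$

Let $\widehat V_A$ be its solution of least Frobenius norm, and put $D_A=(\widehat V_A\widehat V_A^\top)^{1/2}$, with $D_\emptyset=0$. This matrix does not depend on the order of the tasks. The representation that we extract from a set $T$ is the average

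$$\overline D(T)=2^{-|T|}\sum_{A\subseteq T}D_A .$$

This is bagging (Breiman 1996), applied to whole tasks.

> **Algorithm 2** Sequential subspace selection
>
> Fit the first task with $D=0$.
>
> For $m=1,2,4,8,\dots$, let $S_m$ be the set of the first $m$ tasks, and fit the tasks in positions $m+1,\dots,2m$ with $\overline D(S_m)$.

**Proposition 2** *For all $p$ and $K$, all tasks and every $V\in\mathbb R^{p\times K}$, the output of Algorithm 2 satisfies*
$$\mathbb E\big[J(W)+\|W\|_{\rm tr}\big]\le(1+3\epsilon)\,J(V)+\frac{15}{\epsilon}\,\|V\|_{\rm tr}. \tag{2}$$
*In particular, taking $\epsilon=1$ gives $\rho_{\rm sub}(p,K)\le15$.*

The algorithm does not need to know $K$ or the scale of the losses. The proposition follows from a deterministic inequality, which says that the representation learned from the other tasks serves each task well, in total.

**Proposition 3** *For every finite set $S$ of tasks and every matrix $V$ with columns indexed by $S$,*
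$$\sum_{k\in S}L^k\big(\overline D(S\setminus\{k\})\big)\le\frac{(1+\epsilon)J_S(V)+(\sqrt2+\epsilon)\,\epsilon^{-1}\|V\|_{\rm tr}}{1-2\epsilon/5}. \tag{3}$$

Both propositions are proved in Appendix B. Inequality (3) also gives a transfer bound for i.i.d. tasks, with no Lipschitz or boundedness assumption. Let $v$ be any predictor, defined as a measurable function of a random task $J^1$, with finite second moment. By symmetry and Jensen's inequality,

$$\mathbb E\,L^{m+1}\big(\overline D(\{1,\dots,m\})\big)\le(1+3\epsilon)\,\mathbb EJ^1(v)+\frac{5\operatorname{tr}\big(\mathbb E\,vv^\top\big)^{1/2}}{\epsilon\sqrt{m+1}} .$$

The difficulty is to avoid a logarithm. Analyses of the trace norm typically bound the operator norm of a sum of random rank-one matrices (e.g., Maurer and Pontil 2013), and there a dimensional factor is unavoidable. For example, the sum of $p$ random coordinate projections has mean $I$ and norm of order $\log p/\log\log p$.

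We use instead the fact that a task cannot gain more from sharing than its entire cost. This lets us replace a sum of squares by a weighted sum of absolute values, to which the contraction principle applies. A similar passage underlies restricted invertibility (Bourgain and Tzafriri 1987; Tropp 2009). The averaging supplies the random signs that the contraction principle needs.

### 5.1 The role of averaging

Bagging is known to stabilize arbitrary algorithms with bounded outputs (Soloff et al. 2024), and to remove a logarithm in PAC learning (Larsen 2023). In Proposition 3 it cannot be omitted.

Take $\epsilon=1$ and $p\ge3$. Let $S$ consist of the $p(p-1)$ tasks $J^x(w)=\frac12(2-x^\top w)^2$, where $x=(e_i\pm e_j)/\sqrt2$ and $i<j$. The predictors $v^x=2x$ show that $\mathrm{OPT}\le2p\sqrt{p-1}$.

Remove $x_0=(e_1+e_2)/\sqrt2$. By the variational form of the trace norm, $D=D_{S\setminus\{x_0\}}$ minimizes
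$$\tfrac12\operatorname{tr}D+\sum_{x\ne x_0}\frac{2}{1+x^\top Dx}$$
over $D\succeq0$. By strict convexity, the values $x^\top Dx$ for $x\neq x_0$ are the same at all minimizers. They are therefore invariant under exchanging coordinates 1 and 2, and under changing the sign of any other coordinate. Thus $D_{11}=D_{22}$, and the only off-diagonal entry that can be nonzero is $D_{12}=D_{21}$.

The objective is strictly increasing in $D_{12}$, so $D_{12}=-D_{11}$. Hence $Dx_0=0$ and $L^{x_0}(D)=3/2$. By symmetry this holds for every task. Without averaging, the left side of (3) is therefore at least $\frac34\sqrt{p-1}\;\mathrm{OPT}$.

### 5.2 Computation

It is not necessary to enumerate all subsets. Let $\widehat D$ be the average of $D_A$ over $4m^2$ independent uniform subsets of $S_m$. Since $\|D_A\|_F\le\operatorname{tr}D_A\le\epsilon P(S_m)$, we have, given $S_m$,
$$\mathbb E\|\widehat D-\overline D(S_m)\|_F\le\frac{\epsilon P(S_m)}{2m}.$$
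By Lemma 1(b), each $L^k$ is $\frac12$-Lipschitz in this norm. Using $\widehat D$ leaves the expected trace unchanged, and so adds at most $\epsilon\,\mathbb EP(S_m)/4$ to the bound for a block.

Summing over blocks with Lemma 1(c), the right side of (2) grows by at most $\epsilon J(V)+\|V\|_{\rm tr}$. A ratio of 16 is thus achieved with $O(K^2)$ ordinary trace-norm fits.

## 6 Discussion

We have compared sequential and joint fitting for the two standard forms of multitask regularization. In random order, committing to each predictor on arrival costs at most a constant factor when the tasks share a subspace. When they share covariates, the worst-case factor for large $K$ is asymptotic to $\sqrt{\log p/\log\log p}$. These guarantees concern the regularized objective. Turning them into bounds on test error requires assumptions on the sampling within each task.

Several questions remain. We have not tried to optimize the constant 15, and we do not know the best dependence on $\epsilon$ in (2). Also, Algorithm 2 retains the data of earlier tasks, whereas Algorithm 1 does not. It would be interesting to know whether a constant ratio is possible while storing only a $p\times p$ summary.

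## Appendix A: Proof of Proposition 1

Lemma 2 bounds the auxiliary costs $L_k$ of Algorithm 1, for any order of the tasks. Lemma 3 uses the random order to transfer this bound to the output. Lemma 4 gives the lower bound. Put $\Lambda_k=L_1+\dots+L_k$ and

$$\rho_0^2=1+\frac{\log(p/\alpha)+2e^\eta\alpha^{-2}}{\eta},\qquad\rho_1=\frac{\rho_0}{1-2\alpha}.$$

**Lemma 2** *For every $n$, $\Lambda_n\le\rho_1\,\mathrm{OPT}(\{1,\dots,n\})$.*

*Proof* Assume $\Lambda_n>0$. By induction, $\sum_jd_j^{k+1}=\alpha\Lambda_k$. Let $s$ be the first index with $\Lambda_s>\alpha\Lambda_n$, and $\tau$ the first with $\Lambda_\tau>2\alpha\Lambda_n$. Then $s\le\tau\le n$ and $\sum_{i=s}^\tau L_i\ge\alpha\Lambda_n$.

For $k>s$ we have $\sum_jd^k_j\ge\alpha^2\Lambda_n$. Since $e^{\eta t}\le1+e^\eta t$ on $[0,1]$, Lemma 1(b) gives
$$0\le\log Z_k\le\frac{e^\eta\sum_jd_j^k(z_j^k)^2}{\alpha^2\Lambda_n}\le\frac{2e^\eta L_k}{\alpha^2\Lambda_n}.$$
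Hence $\sum_{k=s+1}^n\log Z_k\le2e^\eta\alpha^{-2}$. Unrolling the update and keeping the terms with $s\le i\le\tau$, we obtain for every $j$
$$\alpha\Lambda_n\ge d_j^{n+1}=\sum_{i=1}^n\frac{\alpha L_i}p\prod_{k=i+1}^n\frac{e^{\eta(z_j^k)^2}}{Z_k}\ge\frac{\alpha^2\Lambda_n}p\exp\Big(\eta\sum_{k=\tau+1}^n(z_j^k)^2-2e^\eta\alpha^{-2}\Big).$$
Together with $|z_j^\tau|\le1$, this yields $\sum_{k=\tau}^n(z_j^k)^2\le\rho_0^2$.

For any $V\in\mathbb R^{p\times n}$, Lemma 1(b) and the Cauchy–Schwarz inequality in each row now give
$$(1-2\alpha)\Lambda_n\le\sum_{k=\tau}^nL_k\le\sum_{k=\tau}^n\big(J^k(v^k)+z^{k\top}v^k\big)\le\sum_{k=1}^nJ^k(v^k)+\rho_0\|V\|.$$
Since $\rho_0\ge1$, the claim follows. □

**Lemma 3** *Algorithm 1 has ratio $\sqrt N+(1+4/N)\rho_1$.*

*Proof* We bound the terms in Lemma 1(a). The first block consists of at most $N$ independent fits and contributes at most $\sqrt N\,\mathrm{OPT}$.

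The vector $d^i$ depends only on the first $i-1$ arrivals. Given these, the tasks in positions $i$ and $k>i$ have the same law, so $\mathbb EL^k(\operatorname{diag}d^i)=\mathbb EL_i$. By convexity, a task in block $l+1$ has expected cost at most $n_l^{-1}\sum_{i\in B_l}\mathbb EL_i$. Since $n_{l+1}\le(1+2/N)n_l$, these costs sum to at most
$$(1+2/N)\,\mathbb E\Lambda_K\le(1+2/N)\rho_1\,\mathrm{OPT}.$$

It remains to bound the traces. Let $k_l=n_1+\dots+n_l$. The representation used in block $l+1$ has trace at most $\alpha\Lambda_{k_l}$. By Lemmas 2 and 1(c), $\mathbb E\Lambda_{k_l}\le\rho_1\sqrt{k_l/K}\,\mathrm{OPT}$. As $k_{l+1}\ge(1+1/N)k_l$,
$$\sum_{l:\,k_l<K}\sqrt{k_l/K}\le\big(1-(1+1/N)^{-1/2}\big)^{-1}\le4N.$$
The trace terms thus contribute at most $2N\alpha\rho_1\mathrm{OPT}=(2/N)\rho_1\mathrm{OPT}$. □

The next construction is related to lower bounds for stochastic set cover (Grandoni et al. 2008).

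**Lemma 4** *If $M\ge2$ and $1\le n\le K$ are integers with $M^n\le p$, then $\rho_{\rm cov}(p,K)\ge(1-n/M)\sqrt n$.*

*Proof* Index $M^n$ of the covariates by $j\in\{1,\dots,M\}^n$, and draw $\sigma$ uniformly from this set. For $k\le n$, let $G_k=\{j:j_k=\sigma_k\}$. Fix $\theta\in(0,1)$ and put
$$J^k(w)=\phi\big(\theta^{-1}\mathbf 1_{G_k}^\top w\big),\qquad\phi(t)=\log(1+e^{-t}).$$
The remaining tasks have zero loss. Covariate $\sigma$ lies in every $G_k$. Using $v^k=\theta\log(1/\theta)\,e_\sigma$ for $k\le n$, we get, for every $\sigma$,
$$\mathrm{OPT}\le n\theta+\sqrt n\,\theta\log(1/\theta).$$

Consider any procedure with $\mathbb EF(W)<\infty$. Condition on the order of arrival, and relabel so that these $n$ tasks arrive in the order $1,\dots,n$. Let $y^k$ be the indicator of $G_k\setminus\bigcup_{l>k}G_l$. These vectors have disjoint supports, so $\|W\|\ge\sum_ky^{k\top}w^k$.

The variables $\sigma_{k+1},\dots,\sigma_n$ are independent of $(G_k,w^k)$. Therefore
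$$\mathbb E\,y^{k\top}w^k=\theta h_k\,\mathbb Et_k,\qquad\text{where } h_k=(1-1/M)^{n-k},\quad t_k=\theta^{-1}\mathbf 1_{G_k}^\top w^k .$$
For $\mu\in(0,1)$, the minimum of $\phi(t)+\mu t$ is the binary entropy of $\mu$, which is at least $\mu\log(1/\mu)$. Since $1-n/M\le h_k\le1$,
$$\mathbb EF(W)\ge\sum_{k=1}^n\mathbb E\big[\phi(t_k)+\theta h_kt_k\big]\ge n(1-n/M)\,\theta\log(1/\theta).$$
Averaging over the order, we see that this bound holds for some fixed $\sigma$. Divide by the bound on $\mathrm{OPT}$ and let $\theta\to0$. □

To complete the proof of Proposition 1, take $N=\lceil\log\log p\rceil$ and $e^\eta=N^{-5}\log p$ in Lemma 3. Then $\eta\sim\log\log p$, and the ratio is $(1+o(1))\sqrt{\log p/\log\log p}$ for all $K$. Independent fits give $\sqrt K$.

For the lower bound, take $M=\lceil\log p\rceil$ and $n=\min\{K,\lfloor\log p/\log M\rfloor\}$ in Lemma 4. Then $n/M\le1/\log M\to0$, uniformly in $K$. □

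## Appendix B: Proofs of Propositions 2 and 3

We first prove Proposition 3. Lemma 5 compares the leave-one-out costs with the joint fit on a random subset, up to a term measuring how well that fit aligns with the dual vectors of its own tasks. Lemma 6 bounds this term using the tasks outside the subset.

We use the contraction principle in the following form (Ledoux and Talagrand 1991, Chap. 4; Shalev-Shwartz and Ben-David 2014, Lemma 26.9). If $\xi_1,\dots,\xi_n$ are independent uniform signs and $T\subset\mathbb R^n$ is bounded, then
$$\mathbb E\sup_{t\in T}\sum_k\xi_k|t_k|\le\mathbb E\sup_{t\in T}\sum_k\xi_kt_k. \tag{4}$$

Fix $S$. For $k\in S$, let $z^k$ be the dual vector of task $k$ at $\overline D(S\setminus\{k\})$, so that $\|z^k\|_2\le1$. Define
$$c_k=c^k(z^k),\qquad q_k=z^{k\top}\overline D(S\setminus\{k\})z^k,\qquad C=\sum_{k\in S}c_k,\qquad Q=\sum_{k\in S}q_k .$$
By Lemma 1(b), $c_k\ge0$, and the left side of (3) equals $\Lambda=C-Q/2$. None of these quantities is random.

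Now let $A$ be a uniformly random subset of $S$. Set $\xi_k=1$ for $k\in A$ and $\xi_k=-1$ otherwise, and put
$$x_k=\|D_A^{1/2}z^k\|_2\qquad\text{for all }k\in S.$$
Deleting columns increases neither the loss nor the trace norm, so
$$\operatorname{tr}D_A=\|\widehat V_A\|_{\rm tr}\le\epsilon P(A)\le\epsilon P(S). \tag{5}$$

**Lemma 5** *With $\theta=\sqrt{\epsilon/3}$, every $A\subseteq S$ satisfies*
$$\sum_{k\in A}c_k\le P(A)+\tfrac23\theta\sum_{k\in A}\sqrt{c_k}\,x_k .$$

*Proof* By the singular value decomposition, the columns of $\widehat V_A$ can be written as $\hat v^k=D_A^{1/2}b^k$ with $\sum_{k\in A}\|b^k\|_2^2=\|\widehat V_A\|_{\rm tr}$.

The difference $c_k-J^k(\hat v^k)$ is at most $c_k$, because $J^k\ge0$. By the definition of $c^k$, it is also at most $z^{k\top}\hat v^k\le x_k\|b^k\|_2$. Taking a weighted geometric mean of these two nonnegative bounds, and then using the inequality of arithmetic and geometric means, we get
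$$c_k-J^k(\hat v^k)\le\big(\sqrt{c_k}\,x_k\big)^{2/3}\big(\|b^k\|_2^2\big)^{1/3}\le\tfrac23\theta\sqrt{c_k}\,x_k+\frac{\|b^k\|_2^2}{3\theta^2}.$$
Sum over $k\in A$ and use $3\theta^2=\epsilon$. □

**Lemma 6** *We have*
$$\mathbb E\sum_{k\in A}\sqrt{c_k}\,x_k\le\tfrac12\sqrt{CQ}+\sqrt{\tfrac\pi2\,\epsilon\,C\,P(S)} .$$

*Proof* Write
$$\sum_{k\in A}\sqrt{c_k}\,x_k=\sum_{k\notin A}\sqrt{c_k}\,x_k+\sum_{k\in S}\xi_k\sqrt{c_k}\,x_k .$$
Given $k\notin A$, the set $A$ is a uniform subset of $S\setminus\{k\}$. The definition of $\overline D$ therefore gives $\mathbb E[x_k^2\mid k\notin A]=q_k$. Hence the first sum has expectation at most $\frac12\sum_k\sqrt{c_kq_k}\le\frac12\sqrt{CQ}$.

For the second sum, define
$$R(\xi)=\sup_{\|u\|_2\le1}\sum_{k\in S}\xi_k\sqrt{c_k}\,|u^\top z^k|\ \ge0 .$$
If $g$ is an independent standard Gaussian vector, then $x_k=\sqrt{\pi/2}\;\mathbb E_g|(D_A^{1/2}g)^\top z^k|$. For each fixed $A$, homogeneity and (5) give
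$$\sum_{k\in S}\xi_k\sqrt{c_k}\,x_k\le\sqrt{\tfrac\pi2}\;\mathbb E_g\|D_A^{1/2}g\|_2\;R(\xi)\le\sqrt{\tfrac\pi2\,\epsilon P(S)}\;R(\xi).$$
Since $c_k$ and $z^k$ do not depend on $\xi$, inequality (4) applies:
$$\mathbb ER(\xi)\le\mathbb E\Big\|\sum_k\xi_k\sqrt{c_k}\,z^k\Big\|_2\le\Big(\sum_kc_k\|z^k\|_2^2\Big)^{1/2}\le\sqrt C .\qquad\square$$

*Proof of Proposition 3* Take expectations in Lemma 5, multiply by two and apply Lemma 6:
$$C\le2\,\mathbb EP(A)+\tfrac23\theta\sqrt{CQ}+\tfrac43\sqrt{\tfrac\pi6}\;\epsilon\sqrt{C\,P(S)} .$$
The middle term is at most $Q/4+4\epsilon C/27$. Since $\frac43\sqrt{\pi/6}<1$, the last term is at most $\epsilon C/4+\epsilon P(S)$. As $\frac4{27}+\frac14<\frac25$, we obtain
$$(1-2\epsilon/5)\,C-Q/4\le2\,\mathbb EP(A)+\epsilon P(S).$$
The left side is at least $(1-2\epsilon/5)\Lambda$, because $C=\Lambda+Q/2$ and $1-2\epsilon/5\ge\frac12$. On the right side, Lemma 1(c) gives
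$$2\,\mathbb EP(A)\le J_S(V)+\sqrt2\,\epsilon^{-1}\|V\|_{\rm tr},$$
and $\epsilon P(S)\le\epsilon J_S(V)+\|V\|_{\rm tr}$. This proves (3). □

*Proof of Proposition 2* We bound the terms in Lemma 1(a). Sums over $m$ run over the powers of two with $1\le m<K$, so that
$$\sum_mm\le2K,\qquad1+\sum_m\sqrt m\le(2+\sqrt2)\sqrt K. \tag{6}$$
For $\epsilon\le1$, the coefficients of $J_S(V)$ and $\|V\|_{\rm tr}$ in (3) are at most $1+7\epsilon/3$ and $4.03/\epsilon$.

Consider a position in $\{m+1,\dots,\min(2m,K)\}$. The pair formed by $S_m$ and the task in that position has the same law as $(S\setminus\{k\},k)$, where $S$ is a uniform set of $m+1$ tasks and $k$ is uniform in $S$. Apply Proposition 3 to $V_S$, divide by $m+1$, and use Lemma 1(c). The expected value of (1) for this task is at most
$$\Big(1+\frac{7\epsilon}3\Big)\frac{J(V)}K+\frac{4.03}{\epsilon}\,\frac{\|V\|_{\rm tr}}{\sqrt{(m+1)K}} .$$
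There are at most $m$ such positions. The first task has expected cost at most $J(V)/K+\|V\|_{\rm tr}/\sqrt K$. By (6), the costs (1) have total expectation at most
$$(1+7\epsilon/3)\,J(V)+4.03\,(2+\sqrt2)\,\epsilon^{-1}\|V\|_{\rm tr}.$$

A uniform subset of $S_m$ contains each task with probability $m/(2K)$. By (5) and Lemma 1(c),
$$\mathbb E\operatorname{tr}\overline D(S_m)\le\frac{\epsilon m}{2K}\,J(V)+\sqrt{\frac m{2K}}\;\|V\|_{\rm tr}.$$
By (6), the terms $\frac12\operatorname{tr}\overline D(S_m)$ have total expectation at most $\frac\epsilon2J(V)+0.36\,(2+\sqrt2)\|V\|_{\rm tr}$. Since $\frac73+\frac12<3$ and $4.39\,(2+\sqrt2)<15$, inequality (2) follows. □

## References

Alquier, P., Mai, T.T., Pontil, M.: Regret bounds for lifelong learning. In: Proc. AISTATS (2017)

Ando, R., Zhang, T.: A framework for learning predictive structures from multiple tasks and unlabeled data. J. Mach. Learn. Res. **6**, 1817–1853 (2005)

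Argyriou, A., Evgeniou, T., Pontil, M.: Convex multi-task feature learning. Mach. Learn. **73**, 243–272 (2008)

Bourgain, J., Tzafriri, L.: Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. Israel J. Math. **57**, 137–224 (1987)

Breiman, L.: Bagging predictors. Mach. Learn. **24**, 123–140 (1996)

Bullins, B., Hazan, E., Kalai, A., Livni, R.: Generalize across tasks: efficient algorithms for linear representation learning. In: Proc. ALT (2019)

Cesa-Bianchi, N., Conconi, A., Gentile, C.: On the generalization ability of on-line learning algorithms. IEEE Trans. Inf. Theory **50**, 2050–2057 (2004)

Denevi, G., Ciliberto, C., Stamos, D., Pontil, M.: Incremental learning-to-learn with statistical guarantees. In: Proc. UAI (2018)

Grandoni, F., Gupta, A., Leonardi, S., Miettinen, P., Sankowski, P., Singh, M.: Set covering with our eyes closed. In: Proc. FOCS (2008)

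Gupta, A., Kehne, G., Levin, R.: Random order set cover is as easy as offline. arXiv:2111.06842 (2021)

Herbster, M., Warmuth, M.K.: Tracking the best expert. Mach. Learn. **32**, 151–178 (1998)

Kwapień, S., Pełczyński, A.: The main triangle projection in matrix spaces and its applications. Studia Math. **34**, 43–68 (1970)

Larsen, K.G.: Bagging is an optimal PAC learner. In: Proc. COLT (2023)

Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)

Maurer, A., Pontil, M.: Excess risk bounds for multitask learning with trace norm regularization. In: Proc. COLT (2013)

Meyerson, A.: Online facility location. In: Proc. FOCS (2001)

Nagarajan, V., Shen, X.: Online covering with sum of $\ell_q$-norm objectives. arXiv:1705.02194 (2017)

Nikolov, A., Tang, H., Ullman, J.: Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358 (2026)

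Obozinski, G., Taskar, B., Jordan, M.I.: Joint covariate selection and joint subspace selection for multiple classification problems. Stat. Comput. **20**, 231–252 (2010)

Shalev-Shwartz, S., Ben-David, S.: Understanding Machine Learning. Cambridge University Press, Cambridge (2014)

Soloff, J.A., Barber, R.F., Willett, R.: Bagging provides assumption-free stability. J. Mach. Learn. Res. **25** (2024)

Tropp, J.A.: Column subset selection, matrix factorization, and eigenvalue optimization. In: Proc. SODA (2009)
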